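# How Many Potentials Does a Multi-marginal Wasserstein GAN Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-marginal Wasserstein distance among $N+1$ domains has a dual problem with $N+1$ potentials, and the multi-marginal Wasserstein GAN replaces them by multiples of one shared function. Measuring the resulting loss is hard for two reasons: (i) one function must serve many domains without a large Lipschitz constant; (ii) the standard constructions behind worst cases need exponentially many pixels. In this paper, we determine the worst-case loss of $r$ shared potentials. For general metric costs, one potential loses a factor of exactly $N$, and $r=o(N)$ potentials lose $(1+o(1))N/r$. For the Euclidean cost on $n$ points, the loss is at most $(N/r)^{3/4}$ times a factor $O(\log^{1/4}(N\log n))$, and the exponent $3/4$ is optimal. All our lower bounds hold on binary images with polynomially many pixels. To obtain them, we prove that the 1-Wasserstein norm over $\{0,1\}^d$ contains $\ell_\infty^k$ with $k=\Omega(d^{1/4})$, where the classical argument gives $k=O(\log d)$.

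## 1 Introduction

Kantorovich–Rubinstein duality expresses the distance between two distributions through one Lipschitz function, which is why WGAN [2] needs only one discriminator. The multi-marginal Wasserstein GAN (MWGAN) of Cao et al. [4] keeps one discriminator for $N+1$ domains by setting $f_i=\lambda_if$. Its authors argue that image domains are strongly correlated, and they state an equivalence between the shared and the full dual problems. We ask how much of the distance is visible to one shared potential, or to $r$ of them. There are two obstacles.

First, an upper bound must merge $k$ Lipschitz functions into one. A random signed sum has typical increments of order $\sqrt k$, but its Lipschitz constant can be $k$. Removing the large increments at all scales at once requires the geometry of the cost.

Second, a lower bound should hold in a dimension comparable to that of images. Sharing is most harmful when the differences between domains span a copy of $\ell_\infty^k$. The usual way to produce such a copy writes $\ell_\infty^k$ as a quotient of $\ell_1^d$, and this forces $d=2^{\Omega(k)}$.

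We make three contributions.

- We show that the worst-case loss of one potential is exactly $N$, even with optimal weights, and we find the loss of $r$ potentials. The worst cases have identical supports and arbitrarily close distributions.
- We show that the Euclidean cost, which MWGAN uses, lowers the exponent from $1$ to $3/4$. On binary images with the $\ell_p$ cost, the loss has exact order $(N/r)^{1/2+1/(2p)}$.
- We construct the worst cases in polynomial dimension, using graphs of polynomials over a finite field. This gives a polynomial-dimensional form of a theorem of Bourgain [3].

## 2 Related Work

**Multi-marginal optimal transport.** Pairwise costs are studied in [17, 18]. Low-rank methods have been applied to the Gibbs kernel [22] and to the transport plan [6]. We restrict the rank of the potentials instead, and we know of no earlier analysis of this restriction beyond [4].

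**Geometry of the 1-Wasserstein norm.** Bourgain [3] proved that this norm, over sufficiently large Hamming cubes, contains every $\ell_\infty^k$ almost isometrically. Khot and Naor [15] related it to quotients of the cube by matching cosets. Pellegrino and Teixeira [20, Lemma 4.1] use such matchings to lift finite subsets of $\ell_q$ lattices to weighted cubes. Their statement does not bound the dimension. Theorem 4 gives an almost isometric lift of $\ell_\infty$ grids in polynomial dimension.

Cheng and Liu [5] recently proved cotype estimates for snowflaked metrics. The upper bound of Theorem 3 follows from their argument and our Lemma 2. General Euclidean sets are not snowflakes, so Theorem 2 needs a different proof.

**Tables of polynomials.** Linear combinations of polynomial evaluation tables appear in hardness proofs for the closest vector problem [8]. Recent hardness proofs for lattice problems analyze them through power sums and Hankel determinants [12, 19]. Counting zeros of a determinant with multiplicity is familiar from finite geometry [23]. The proof of Theorem 4 borrows these devices.

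## 3 Problem Definition

**Notation.** Let $(\mathcal X,\rho)$ be a metric space with $n\ge2$ points. Let $\mathcal I=\{0,\dots,N\}$, $m=N+1$ and $[N]=\{1,\dots,N\}$. For $1\le r\le N$, put $\kappa=\lceil m/r\rceil$. We write $\langle f,v\rangle=\sum_xf(x)v(x)$. For a signed measure $v$ of total mass zero,
$$\|v\|_{\rm KR}=\max\{\langle f,v\rangle:\operatorname{Lip}(f)\le1\}.$$
We use the pairwise cost of [4], summed over the unordered pairs of all $N+1$ arguments:
$$c(x_0,\dots,x_N)=\sum_{i<j}\rho(x_i,x_j).$$

**Problem 1 (Dual problem).** Call $F=(f_0,\dots,f_N)$ *feasible* if $\sum_if_i(x_i)\le c(x_0,\dots,x_N)$ on $\mathcal X^m$. For distributions $\mu=(\mu_0,\dots,\mu_N)$ on $\mathcal X$, define
$$W(\mu)=\max_{F\text{ feasible}}\ \sum_i\langle f_i,\mu_i\rangle .$$

By linear programming duality, $W(\mu)$ is the least expected cost of a coupling of the $\mu_i$.

**Problem 2 (Dual problem with $r$ shared potentials).** Define $W^{(r)}(\mu)$ as the supremum of the same objective over feasible tuples of the form
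$$f_i=b_i+\sum_{s=1}^r\lambda_{is}h_s,$$
where the functions $h_s$, the weights $\lambda_{is}$ and the biases $b_i$ are all free.

Equivalently, $F$ has *rank* at most $r$, where the rank is the dimension of the span of the vectors $F(x)-F(y)$. We study the worst-case loss
$$\Gamma_{N,r}(\mathcal X)=\sup_{\mu:\,W(\mu)>0}\ \frac{W(\mu)}{W^{(r)}(\mu)}.$$

The discrete problems of [4] constrain each $f_i$ only on the support of $\mu_i$. With disjoint supports, one function can then store $N+1$ unrelated potentials. In all our examples every $\mu_i$ has support $\mathcal X$, so the two conventions agree.

## 4 Multi-marginal Duality with Shared Potentials

### 4.1 One Potential with Fixed Weights

On $\mathcal H=\{u\in\mathbb R^{\mathcal I}:\sum_iu_i=0\}$, define the norm
$$\|u\|_*=\max_{\emptyset\ne S\subsetneq\mathcal I}\frac{\sum_{i\in S}u_i}{|S|\,(m-|S|)} .$$

**Proposition 1.** *Let $\lambda\in\mathcal H\setminus\{0\}$. The best feasible tuple $(\lambda_0f,\dots,\lambda_Nf)$ has value $\|\sum_i\lambda_i\mu_i\|_{\rm KR}/\|\lambda\|_*$. For $\lambda=(1,-\frac1N,\dots,-\frac1N)$, this equals $N\|\mu_0-\frac1N\sum_{i\in[N]}\mu_i\|_{\rm KR}$.*

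Hence the default weights of MWGAN compare the source with the mixture of the other domains. This value can vanish while $W>0$, so from now on we optimize the weights.

### 4.2 General Costs

**Theorem 1 (Exact loss).** *Every finite metric space satisfies*
$$\Gamma_{N,r}(\mathcal X)\le\frac Nr\cdot\frac{N}{N+1-r}.$$
*Conversely, for every $\eta\in(0,1)$ there is a set $\mathcal X\subseteq\{0,1\}^d$ with $d=O(N^{14}/\eta^4)$ such that, for the $\ell_1$ distance and all $r\in[N]$,*
$$\Gamma_{N,r}(\mathcal X)\ge(1-\eta)\frac Nr .$$
*In particular, $\sup_{\mathcal X}\Gamma_{N,1}(\mathcal X)=N$.*

**Remark 1.** For $N\ge2$, the Equivalent Theorem of [4, Section B] therefore fails on overlapping supports, however the weights are chosen. Similarity of the domains does not help, since our marginals can be taken arbitrarily close to the uniform distribution on $\mathcal X$.

### 4.3 Euclidean Costs

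**Theorem 2 (Euclidean upper bound).** *For any $n$ points in a Euclidean space of any dimension,*
$$\Gamma_{N,r}(\mathcal X)\le30\,\kappa^{3/4}\,\ln^{1/4}(112\,\kappa\ln n).$$

The case $p=2$ of the next theorem shows that $3/4$ cannot be lowered.

**Theorem 3 (Binary images).** *Let $1\le p<\infty$. For the $\ell_p$ distance, every $\mathcal X\subseteq\{0,1\}^d$ satisfies*
$$\Gamma_{N,r}(\mathcal X)\le C_p\,(m/r)^{\frac12+\frac1{2p}},$$
*where $C_p$ depends only on $p$. Conversely, there is a set $\mathcal X\subseteq\{0,1\}^d$ with $d\le400m^4$ such that, for all such $p$ and all $r\in[N]$,*
$$\Gamma_{N,r}(\mathcal X)\ge\tfrac1{30}\,(m/r)^{\frac12+\frac1{2p}} .$$

**Remark 2.** Images with $d$ pixels of $b$ bits have $\ln n\le bd$. Suppose that $d\ge400m^4$ and that $bd$ is polynomial in $N$. Then the worst Euclidean loss over sets of such images is $(N/r)^{3/4}$, up to a factor $O(\log^{1/4}m)$. The polynomial dimension is essential here. With $d=2^{\Theta(N)}$, the logarithmic factor in Theorem 2 would itself have order $N^{1/4}$.

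## 5 Theoretical Analysis of the Dimension

Both lower bounds start on an $\ell_\infty$ grid or torus, and the following theorem moves them to binary images. Write $|w|$ for the Hamming weight. Equip $(\mathbb F_2^t)^k$ with the metric $\sigma(y,y')=\max_{i\in[k]}|y_i-y_i'|$.

**Theorem 4 (Lifting to the cube).** *Let $k,t\ge1$ and $\eta\in(0,1)$, and let $q$ be the power of two in $[kt/\eta,\,2kt/\eta)$. There are a linear code $\mathcal C\subseteq\mathbb F_2^{q^2}$ and a linear map $\pi:\mathcal C\to(\mathbb F_2^t)^k$ such that, for every $y\in(\mathbb F_2^t)^k$,*
$$(1-\eta)\,q\,\sigma(y,0)\le\min_{w\in\pi^{-1}(y)}|w|\le q\,\sigma(y,0).$$

**Corollary 1.** *The norm $\|\cdot\|_{\rm KR}$ over the Hamming cube $\{0,1\}^d$ contains $\ell_\infty^k$ linearly with distortion at most $5$ when $d\ge400k^4$. It contains $\ell_\infty^k$ with distortion at most $1+\eta$ for some $d=O(k^6/\eta^4)$.*

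A polynomial dimension is also necessary.

**Proposition 2.** *Every $n$-point metric space satisfies $\Gamma_{N,r}(\mathcal X)\le8\sqrt{\kappa\ln n}$. If its norm $\|\cdot\|_{\rm KR}$ contains $\ell_\infty^k$ linearly with distortion $D$, then $\ln n\ge k/(16D^2)$.*

## 6 Conclusion

We have determined how much of the multi-marginal Wasserstein distance survives when the potentials are shared. One potential loses a factor $N$ for the $\ell_1$ cost and about $N^{3/4}$ for the Euclidean cost, already on images of polynomial size. A constant-factor guarantee needs $\Theta(N)$ potentials. These are worst-case statements about the objective, and they make no claim about the image quality of a trained MWGAN. We have not determined the best exponent of $d$, or the best logarithmic factor in Theorem 2.

---

# Supplementary Materials

**Organization.** Section A collects facts about potentials and proves Propositions 1 and 2. Section B proves Theorem 4 and shows how it transfers lower bounds. Sections C, D and E prove Theorems 1, 2 and 3. Section F proves Corollary 1.

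## A Preliminaries on Shared Potentials

Let $E=\{(i,j)\in\mathcal I^2:i<j\}$, and define $\partial:\mathbb R^E\to\mathcal H$ by $\partial z=\sum_{i<j}z_{ij}(e_i-e_j)$. Call $F$ *balanced* if $\sum_if_i\equiv0$. We freely use McShane's theorem: a real Lipschitz function extends from a subset with the same constant.

**Lemma 1.**

1. *The unit ball of $\|\cdot\|_*$ is $\partial([-1,1]^E)$.*
2. *If $F$ is balanced and feasible, then $\|F(x)-F(y)\|_*\le\rho(x,y)$.*
3. *If the functions $g_{ij}$ are 1-Lipschitz, then $F=\sum_{i<j}g_{ij}(e_i-e_j)$ is balanced and feasible.*

**Proof.** By Gale's theorem [10], $u\in\mathcal H$ is the net outflow of a flow within given capacities if and only if $\sum_{i\in S}u_i$ is at most the capacity of the cut $S$, for every $S$. The complete graph with unit capacities gives (1). For (2), take $x_i=x$ for $i\in S$ and $x_i=y$ otherwise. For (3), note that $\sum_if_i(x_i)=\sum_{i<j}(g_{ij}(x_i)-g_{ij}(x_j))$. $\square$

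**Proof of Proposition 1.** If $\lambda f$ is feasible, then $\operatorname{Lip}(f)\le1/\|\lambda\|_*$ by Lemma 1(2). For the converse, write $\lambda=\partial z$ with $\|z\|_\infty\le\|\lambda\|_*$ and apply Lemma 1(3) to $g_{ij}=z_{ij}f$. The objective is $\langle f,\sum_i\lambda_i\mu_i\rangle$, which proves the formula. For the stated weights, a set $S\ni0$ contributes $1/(N|S|)$ to the maximum and the other sets contribute negative values. So $\|\lambda\|_*=1/N$. $\square$

Let $\bar\mu=\frac1m\sum_i\mu_i$. Couple each $\mu_i$ optimally to one sample $y\sim\bar\mu$. Since $c\le N\sum_i\rho(x_i,y)$, we obtain
$$W(\mu)\le N\sum_i\|\mu_i-\bar\mu\|_{\rm KR}.\tag{1}$$

Below, $\epsilon_1,\dots,\epsilon_k$ are independent uniform signs. We say that $\mathcal X$ *merges $k$ functions at cost $K$* if, for all 1-Lipschitz $g_1,\dots,g_k$, there is a random function $h$, defined jointly with the signs, such that
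$$\mathbb E\operatorname{Lip}(h)\le K,\qquad\operatorname{Lip}\big(\mathbb E[\epsilon_ih]-g_i\big)\le\tfrac12\quad(i\in[k]).$$

**Lemma 2.** *If $\mathcal X$ merges $k$ functions at cost $K$, then all $v_1,\dots,v_k$ of mass zero satisfy*
$$\sum_i\|v_i\|_{\rm KR}\le2K\max_{\epsilon}\Big\|\sum_i\epsilon_iv_i\Big\|_{\rm KR}.\tag{2}$$
*If $k=\kappa$, then $\Gamma_{N,r}(\mathcal X)\le4K$.*

**Proof.** Choose $g_i$ attaining $\|v_i\|_{\rm KR}$. Then
$$\tfrac12\sum_i\|v_i\|_{\rm KR}\le\sum_i\langle\mathbb E[\epsilon_ih],v_i\rangle=\mathbb E\Big\langle h,\sum_i\epsilon_iv_i\Big\rangle,$$
which gives (2).

Now let $v_i=\mu_i-\bar\mu$, and split $\mathcal I$ into $r$ groups of size at most $\kappa$. Applying (2) in each group gives 1-Lipschitz functions $\phi_i$, equal up to sign within each group, with $\sum_i\langle\phi_i,v_i\rangle\ge\frac1{2K}\sum_i\|v_i\|_{\rm KR}$. Lemma 1(3) with $g_{ij}=(\phi_i-\phi_j)/2$ gives a feasible tuple of rank at most $r$. Its value is $\frac m2\sum_i\langle\phi_i,v_i\rangle$, which is at least $W(\mu)/(4K)$ by (1). $\square$

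**Proof of Proposition 2.** Take $h=\sum_i\epsilon_ig_i$. Then $\operatorname{Lip}(h)$ is a maximum of at most $n^2$ signed sums with coefficients in $[-1,1]$. The sub-Gaussian maximal inequality gives $\mathbb E\operatorname{Lip}(h)\le2\sqrt{k\ln n}$, and Lemma 2 proves the first claim. Applied to the basis of a copy of $\ell_\infty^k$, inequality (2) gives $k\le4D\sqrt{k\ln n}$. $\square$

## B Proof of Theorem 4

### B.1 Construction of the Code

Let $\mathbb F=\mathbb F_q$. Since $q>kt$, we can fix distinct $z_1,\dots,z_k\in\mathbb F$ and a set $A\subseteq\mathbb F\setminus\{0\}$ of size $t$. Identify $w\in\mathbb F_2^{q^2}$ with a subset of $\mathbb F\times\mathbb F$, and write $w_z=\{a:(z,a)\in w\}$ for its columns.

Call $P\in\mathbb F[Z]$ *admissible* if $\deg P<k$ and $P(z_i)\in A\cup\{0\}$ for all $i$. Let $\mathcal C$ be the $\mathbb F_2$-span of the graphs of admissible polynomials, and put
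$$\pi(w)=(w_{z_i}\cap A)_{i\in[k]}\in(\mathbb F_2^A)^k .$$

**Upper bound.** Every $y$ is a sum of $\sigma(y,0)$ vectors with at most one nonzero entry in each block. By interpolation, each such vector is the image of an admissible graph, where we prescribe $P(z_i)=0$ for an empty block. A graph has weight $q$.

**Lower bound.** Let $w$ be the sum of the graphs of a set $\mathcal P$ of admissible polynomials. Fix $i$ with $s=|w_{z_i}|\ge1$, and note that $s\le t+1$. Consider the Hankel matrix
$$H(Z)=\Big(\sum_{P\in\mathcal P}P(Z)^{j+l}\Big)_{0\le j,l<s}$$
over $\mathbb F[Z]$. Equal values cancel in pairs in characteristic two. So, for every $z\in\mathbb F$,
$$H(z)=\sum_{a\in w_z}(1,a,\dots,a^{s-1})^{\top}(1,a,\dots,a^{s-1}).$$
Hence $\operatorname{rank}H(z)\le|w_z|$. Moreover, $H(z_i)=VV^\top$ for an invertible $s\times s$ Vandermonde matrix $V$. Thus $\det H$ is a nonzero polynomial. Entry $(j,l)$ has degree at most $(j+l)(k-1)$, so $\deg\det H\le s(s-1)(k-1)$.

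Suppose that $H(z)$ has corank $e$. Multiply $H(Z)$ on the right by a constant invertible matrix having $e$ columns in $\ker H(z)$. The corresponding columns of the product are divisible by $Z-z$, so $\det H$ vanishes at $z$ to order at least $e\ge s-|w_z|$. Summing over $z$ gives
$$qs-|w|\le s(s-1)(k-1)\le skt\le\eta qs .$$
Therefore $|w|\ge(1-\eta)qs\ge(1-\eta)q\,|\pi(w)_i|$. $\square$

### B.2 Transfer of Lower Bounds

Let $\mathcal Y\subseteq(\mathbb F_2^t)^k$ carry the metric $\sigma^\alpha$, where $\alpha=1/p$. Let $\mathcal X=\pi^{-1}(\mathcal Y)$ carry the metric $\rho(w,w')=(|w-w'|/q)^\alpha$. This is a multiple of the $\ell_p$ distance, and scaling does not change $\Gamma_{N,r}$.

For a signed measure $v$ on $\mathcal Y$, let $\tilde v$ spread each $v(y)$ uniformly over $\pi^{-1}(y)$. For a function $F$ on $\mathcal X$, let $\bar F$ denote its averages over the fibers. Theorem 4 has two consequences.

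- **(a)** $\rho(w,w')\ge(1-\eta)\,\sigma(\pi w,\pi w')^\alpha$.
- **(b)** If $F$ is 1-Lipschitz into a normed space, then so is $\bar F$. Indeed, adding a lightest preimage of $y-y'$ matches the two fibers.

**Lemma 3.** *Let $v_0,\dots,v_N$ have mass zero on $\mathcal Y$. Suppose that*

- *some balanced feasible tuple $G=(g_i)$ on $\mathcal Y$ has $\sum_i\langle g_i,v_i\rangle=B>0$;*
- *every 1-Lipschitz $F:\mathcal Y\to(\mathcal H,\|\cdot\|_*)$ of rank at most $r$ has $\sum_i\langle f_i,v_i\rangle\le B_r$.*

*Then $\Gamma_{N,r}(\mathcal X)\ge(1-\eta)B/B_r$.*

**Proof.** Let $\mathbb U$ be uniform on $\mathcal X$, and put $\mu_i^\delta=\mathbb U+\delta\tilde v_i$. Fix $\delta_0>0$ such that these are distributions with full support for $0\le\delta\le\delta_0$. By (a), the balanced tuple $(1-\eta)G\circ\pi$ is feasible. So $W(\mu^\delta)\ge\delta(1-\eta)B$.

Take a feasible $F^\delta$ of rank at most $r$ with value $V_\delta\ge\max\{0,W^{(r)}(\mu^\delta)-\delta^2\}$. By adding constants with sum zero, we arrange that $f^\delta_1,\dots,f^\delta_N$ vanish at a fixed point. The slack $s^\delta=-\sum_if_i^\delta$ is nonnegative. Writing $\mu_i^\delta$ as a mixture of $\mathbb U$ and $\mu_i^{\delta_0}$ gives
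$$0\le V_\delta\le-(1-\delta/\delta_0)\langle s^\delta,\mathbb U\rangle+(\delta/\delta_0)\max c .$$
Hence $s^\delta\to0$ as $\delta\to0$. Feasibility also gives $f_i^\delta(x)-f_i^\delta(y)\le N\rho(x,y)+s^\delta(y)$, so the $F^\delta$ stay bounded.

Every limit point $F$ is balanced and feasible, and has rank at most $r$. By Lemma 1(2) and (b), it satisfies $\sum_i\langle f_i,\tilde v_i\rangle=\sum_i\langle\bar f_i,v_i\rangle\le B_r$. Since $V_\delta\le\delta\sum_i\langle f_i^\delta,\tilde v_i\rangle$, we conclude that $\limsup_{\delta\to0}W^{(r)}(\mu^\delta)/\delta\le B_r$. $\square$

## C Proof of Theorem 1

### C.1 Upper Bound

Let $g_i$ attain $\|\mu_i-\bar\mu\|_{\rm KR}$. For $S\subset\mathcal I$ of size $r$, the tuple $\sum_{i\in S}\sum_{j\notin S}g_i\,(e_i-e_j)$ is feasible and has rank at most $r$. Averaging its value over all such $S$ gives
$$W^{(r)}(\mu)\ge\frac{r(m-r)}{mN}\sum_{i\ne j}\langle g_i,\mu_i-\mu_j\rangle=\frac{r(m-r)}{N}\sum_i\|\mu_i-\bar\mu\|_{\rm KR}.$$
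Now apply (1).

### C.2 Lower Bound

We arrange that the objective is the trace of an almost contractive operator on the $N$-dimensional space $\mathcal H$. The operator comes from averaging increments over a box, as in [11].

**The space.** Let $M=\lceil2N^4/\eta\rceil$ and $L=8Mm$. Give $\mathbb Z_L^E$ the maximum $\sigma$ of the cyclic distances. The cycle $\mathbb Z_L$ embeds isometrically in $\mathbb F_2^{L/2}$, so Section B.2 applies with $k=|E|$, $t=L/2$ and $\alpha=1$.

Let $\mathcal Y$ consist of those $y\in\mathbb Z_L^E$ for which each $(\partial y)_i$, $i\in[N]$, is congruent modulo $L$ to an integer $\xi_i(y)\in[-2M,2M]$. Put $\xi_0=-\sum_{i\in[N]}\xi_i$.

**The tuple $\xi$ is feasible.** Take $y^0,\dots,y^N\in\mathcal Y$, and let $D=\max_i\sigma(y^i,y^0)$. The triangle inequality gives $c\ge ND$. Also,
$$\sum_{i\in\mathcal I}\xi_i(y^i)=\sum_{i\in[N]}\big(\xi_i(y^i)-\xi_i(y^0)\big)\le4MN,$$
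so we may assume that $D<4M$.

Write $y^i=y^0+z^i$ with integer vectors satisfying $\|z^i\|_\infty<4M$ and $z^0=0$. Since $8M\le L/2$, we have $\sigma(y^i,y^j)=\|z^i-z^j\|_\infty$. The integers $\xi_i(y^i)-\xi_i(y^0)$ and $(\partial z^i)_i$ are congruent modulo $L$ and differ by at most $4Mm<L$, so they are equal. Therefore
$$\sum_i\xi_i(y^i)=\sum_i(\partial z^i)_i=\sum_{i<j}(z^i_{ij}-z^j_{ij})\le c .$$

**The measures.** Let $a\in\mathcal H$ be an integer vector with $|a_i|\le M$ for $i\in[N]$. Let $\beta_a$ be uniform on
$$\{y\in\mathcal Y:\ \xi_i(y)-a_i\in[M]\text{ for all }i\in[N]\}.$$
Translation by $z$ carries $\beta_a$ to $\beta_{a+\partial z}$ whenever both are defined. The homomorphism $y\mapsto((\partial y)_i)_{i\in[N]}$ is onto $\mathbb Z_L^N$, so $(\xi_i)_{i\in[N]}$ is uniform on a box under $\beta_a$. In particular,
$$\|\beta_a-\beta_0\|_1\le\frac2M\sum_{i\in[N]}|a_i|.\tag{3}$$
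Put $b_i=e_i-e_0$ and $v_i=\beta_{b_i}-\beta_0$ for $i\in[N]$, and put $v_0=0$. Then $B=\sum_i\langle\xi_i,v_i\rangle=N$.

**Tuples of low rank.** Let $F:\mathcal Y\to\mathcal H$ be 1-Lipschitz with rank at most $r$, and set $\Phi(a)=\int F\,d\beta_a$. Define a linear map $T:\mathcal H\to\mathcal H$ by $Tb_i=\Phi(b_i)-\Phi(0)$. Then $\operatorname{rank}T\le r$. Since $u=\sum_{i\in[N]}u_ib_i$ for all $u\in\mathcal H$, we have $\sum_i\langle f_i,v_i\rangle=\operatorname{tr}T$.

Let $a=\partial z$ with $z\in\{\pm1\}^E$. Translation by $z$ shows that $\|\Phi(a)-\Phi(0)\|_*\le1$. Join $0$ to $a$ by a monotone path of at most $N^2$ steps $\pm b_i$. Each step has endpoints $a'$ and $a'+b_i$, with $\sum_{j\in[N]}|a'_j|\le N^2$. If $\zeta_i$ is the signed coordinate vector with $\partial\zeta_i=b_i$, then
$$\Phi(a'+b_i)-\Phi(a')-Tb_i=\int\big(F(y+\zeta_i)-F(y)\big)\,d(\beta_{a'}-\beta_0)(y).$$
By (3), this has norm at most $2N^2/M$. Summing along the path gives $\|Ta\|_*\le1+2N^4/M\le1+\eta$.

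By Lemma 1(1), the unit ball is the convex hull of these vectors $a$, so $\|T\|\le1+\eta$. As $T$ has at most $r$ nonzero eigenvalues, $\operatorname{tr}T\le(1+\eta)r$.

Lemma 3 now gives $\Gamma_{N,r}\ge\frac{1-\eta}{1+\eta}\cdot\frac Nr$ in dimension $q^2=O(N^{14}/\eta^4)$. Replacing $\eta$ by $\eta/2$ finishes the proof. $\square$

## D Proof of Theorem 2

Let $\tau=\sqrt{2\ln(112k\ln n)}$ and $K=6k^{3/4}\sqrt\tau$. By Lemma 2, it suffices to merge $k$ functions at cost $K$. Let $S=\sum_i\epsilon_ig_i$. If $K\ge k$, take $h=S$. We may thus assume that $K<k$, which implies $\tau<\sqrt k$.

We keep $S$ on a set of good points and extend it from there, as in Lipschitz truncation [1]. A random ordering, as in [7, 9], lets each point check only $O(\log n)$ scales. In this section, $|\cdot|$ is the Euclidean norm.

**Smoothing.** Extend each $g_i$ to a bounded 1-Lipschitz function on the ambient space. For $R>0$, let
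$$g_i^R(x)=\sup_z\inf_y\Big[g_i(y)+\frac{|z-y|^2}{4R}-\frac{|z-x|^2}{2R}\Big].$$
By Lasry and Lions [16], $g_i^R$ is 1-Lipschitz and differentiable, and $\nabla g_i^R$ is $(1/R)$-Lipschitz. The choices $y=x$ and $z=x$ show, respectively, that $g_i^R\le g_i$ and $g_i^R\ge g_i-R$. Put $S^R=\sum_i\epsilon_ig_i^R$.

**Good points.** Order $\mathcal X$ uniformly at random, independently of the signs. Let $B(x,\ell)$ denote a closed ball in $\mathcal X$. Call $z$ a *landmark* of $x$ if it is the first point of $B(x,|x-z|)$. The $j$-th nearest point to $x$, counting $x$ itself, is a landmark with probability at most $1/j$. So the expected number of landmarks other than $x$ is at most $\ln n$.

Let $\theta=k^{1/4}/\sqrt\tau$. Call $x$ *good* if the following hold for every landmark $z\ne x$ and every $R\in2^{\mathbb Z}$ with $\theta|x-z|/3\le R\le2\theta|x-z|$:
$$|S(x)-S(z)|\le\tau\sqrt k\,|x-z|,\qquad|S(x)-S^R(x)|\le\tau\sqrt k\,R,\qquad|\nabla S^R(x)|\le\tau\sqrt k .$$
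Each landmark gives at most three values of $R$, and hence at most seven conditions. Vectors $a_i$ of norm at most one in a Hilbert space satisfy [21]
$$\mathbb P\Big(\Big|\sum_i\epsilon_ia_i\Big|>\tau\sqrt k\Big)\le2e^{-\tau^2/2}.$$
Therefore
$$\mathbb P(x\text{ is not good})\le14e^{-\tau^2/2}\ln n=\frac1{8k}.\tag{4}$$

**The sum is $K$-Lipschitz on good points.** Let $x\ne y$ be good, and put $\ell=|x-y|$. The first point $z$ of $B(x,3\ell)$ is a landmark of $x$. Suppose that $|x-z|\le\ell$. Then $B(y,|y-z|)\subseteq B(x,3\ell)$, so $z$ is also a landmark of $y$. It follows that
$$|S(x)-S(y)|\le3\tau\sqrt k\,\ell\le K\ell .$$
The same argument applies with $x$ and $y$ exchanged.

In the remaining case, each of $x$ and $y$ has a landmark at a distance in $(\ell,3\ell]$. Both points then check the scale $R\in2^{\mathbb Z}\cap[\theta\ell,2\theta\ell)$. Since $\nabla S^R$ is $(k/R)$-Lipschitz, Taylor's formula gives
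$$|S(x)-S(y)|\le2\tau\sqrt k\,R+\tau\sqrt k\,\ell+\frac{k\ell^2}{2R}\le\Big(4\theta\tau\sqrt k+\tau\sqrt k+\frac k{2\theta}\Big)\ell\le K\ell .$$

**Extension.** Let $h$ be a $K$-Lipschitz extension of $S$ from the good points, with $h=0$ if there are none. The function $h-S$ is $2k$-Lipschitz. By (4), it vanishes at two given points with probability at least $1-1/(4k)$. Hence $\mathbb E[\epsilon_ih]-g_i=\mathbb E[\epsilon_i(h-S)]$ is $\frac12$-Lipschitz. $\square$

## E Proof of Theorem 3

Let $\alpha=1/p$, let $\sigma$ be a metric on a finite set, and let $g$ be 1-Lipschitz for $\sigma^\alpha$. We use the standard regularization of Hölder functions (see [5, 14]),
$$g^{[R]}(x)=\min_y\{g(y)+R^{\alpha-1}\sigma(x,y)\}.$$
Since $s^\alpha-R^{\alpha-1}s\le R^\alpha$ for all $s\ge0$,
$$\operatorname{Lip}_\sigma(g^{[R]})\le R^{\alpha-1},\qquad0\le g-g^{[R]}\le R^\alpha.\tag{5}$$

### E.1 Upper Bound

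By Lemma 2, it suffices to merge $k$ functions at cost $O_p(k^{(1+\alpha)/2})$. For $p=1$, take $h=\sum_i\epsilon_ig_i$. For $p>1$, the following argument is due to Cheng and Liu [5], and we include it for completeness.

Let $\sigma$ be the Hamming distance, so that $\rho=\sigma^\alpha$. For $j\in\mathbb Z$, put $u_{ij}=2^{-j\alpha}(g_i^{[2^{j-1}]}-g_i^{[2^j]})$. By (5), we have $0\le u_{ij}\le1$ and $\operatorname{Lip}_\sigma(u_{ij})\le3\cdot2^{-j}$. The series $\sum_j2^{j\alpha}u_{ij}$ telescopes to $g_i-\min g_i$. Define
$$h=\sqrt k\sum_j2^{j\alpha}\operatorname{Im}\prod_{i=1}^k\Big(1+\frac{\sqrt{-1}\,\epsilon_iu_{ij}}{\sqrt k}\Big).$$
Every subproduct has modulus at most $\sqrt e$. So the series converges absolutely, $\mathbb E[\epsilon_ih]=g_i-\min g_i$, and
$$|h(x)-h(y)|\le3\sqrt{ek}\sum_j2^{j\alpha}\min\{1,2^{-j}\sqrt k\,\sigma(x,y)\}=O_p\big(k^{(1+\alpha)/2}\big)\,\sigma(x,y)^\alpha .$$

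### E.2 Two Lemmas

Let $t=2k$, and let $[t]^k$ carry the $\ell_\infty$ metric $\sigma$ and the uniform distribution $\mathbb U$. Unary coding embeds this grid isometrically in $(\mathbb F_2^t)^k$. Put $\chi_i(y)=\operatorname{sign}(y_i-\frac{t+1}2)$ and $v_i=\chi_i\mathbb U$. The $\chi_i$ are independent uniform signs, and $\langle y_i,v_j\rangle=\frac t4\delta_{ij}$.

**Lemma 4.** *If $\operatorname{Lip}_\sigma(f)\le1$, then $\sum_i|\langle f,v_i\rangle|\le t$.*

**Proof.** After subtracting a constant, $|f|\le t/2$. Let $a=2/t$, and fix signs $\epsilon_i$. On $[t]$, the distribution with density $1+a\epsilon_i\chi_i$ has a distribution function within $1/t$ of the uniform one. So the monotone coupling moves every point by at most one. The product of these couplings moves every point by at most one in $\sigma$, whence
$$\mathbb E_{\mathbb U}\Big[f\Big(\prod_i(1+a\epsilon_i\chi_i)-1\Big)\Big]\le1.\tag{6}$$
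Let $Q=\prod_i(1+a\epsilon_i\chi_i)-1-a\sum_i\epsilon_i\chi_i$. By orthogonality,
$$\mathbb E_{\mathbb U}Q^2=(1+a^2)^k-1-ka^2\le(ka^2)^2 .$$
Therefore $a\sum_i\epsilon_i\langle f,v_i\rangle\le1+\frac t2ka^2=2$. $\square$

The next lemma uses a change of density, in the spirit of the eigenvalue estimates of [13].

**Lemma 5.** *Let $T=T'+T''$ be an $m\times m$ matrix of rank at most $r$. Suppose that the rows of $T'$ have $\ell_1$ norm at most $a>0$, and the rows of $T''$ have $\ell_2$ norm at most $b$. Then $\operatorname{tr}T\le\sqrt2\,(ra+\sqrt{rm}\,b)$.*

**Proof.** The matrix $A=(|T'_{ij}|/(2a))$ has row sums at most $1/2$. So the row vector $\omega=\mathbf 1^\top\sum_{l\ge0}A^l$ satisfies $\omega_j\ge1$, $\sum_j\omega_j\le2m$ and $\omega A\le\omega$.

Use the inner product $\sum_j\omega_jx_jx'_j$. By Cauchy–Schwarz,
$$\sum_i\omega_i(T'x)_i^2\le a\sum_{i,j}\omega_i|T'_{ij}|x_j^2\le2a^2\sum_j\omega_jx_j^2,$$
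so $\|T'\|\le\sqrt2a$. Also $\|T''\|_{\rm HS}^2=\sum_{i,j}\omega_i(T''_{ij})^2/\omega_j\le2mb^2$. If $\Pi$ is the orthogonal projection onto the range of $T$, then
$$\operatorname{tr}T=\operatorname{tr}\Pi T'+\operatorname{tr}\Pi T''\le r\|T'\|+\sqrt r\,\|T''\|_{\rm HS}.\qquad\square$$

### E.3 Lower Bound

Take $k=m$ and $t=2m$, and let $\mathcal Y=[t]^{\mathcal I}$ carry the metric $\sigma^\alpha$. The functions $\phi_i=t^{\alpha-1}y_i$ are 1-Lipschitz. Lemma 1(3) with $g_{ij}=(\phi_i-\phi_j)/2$ gives a balanced feasible tuple with
$$B=\sum_{i<j}\langle g_{ij},v_i-v_j\rangle=\frac{mN\,t^\alpha}8 .$$

Let $F:\mathcal Y\to\mathcal H$ be 1-Lipschitz with rank at most $r$. Each $f_i/N$ is 1-Lipschitz, because $|u_i|\le N\|u\|_*$. The matrix $T_{ij}=\langle f_i/N,v_j\rangle$ has rank at most $r$.

Split each $f_i/N$ by (5), with $R=t\sqrt{r/m}$. This gives $T=T'+T''$. The rows of $T'$ have $\ell_1$ norm at most $tR^{\alpha-1}$ by Lemma 4. The rows of $T''$ have $\ell_2$ norm at most $R^\alpha$ by Bessel's inequality. By Lemma 5,
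$$\sum_i\langle f_i,v_i\rangle=N\operatorname{tr}T\le2\sqrt2\,mN\,t^\alpha(r/m)^{(1+\alpha)/2}.$$

Apply Lemma 3 with $\eta=1/5$. The resulting constant is $\frac45\cdot\frac1{16\sqrt2}>\frac1{30}$, and the dimension is $q^2\le400m^4$. The set $\mathcal X$ depends on neither $p$ nor $r$. $\square$

## F Proof of Corollary 1

By (a) and (b) of Section B.2 with $\alpha=1$, the linear map $v\mapsto\tilde v$ has distortion at most $1/(1-\eta)$ for $\|\cdot\|_{\rm KR}$. By McShane's theorem, the norm of $\tilde v$ is the same on $\mathcal X$ as on the whole cube.

Lemma 4 and the test functions $\pm y_i$ give, for all $\gamma\in\mathbb R^k$,
$$\frac t4\|\gamma\|_\infty\le\Big\|\sum_i\gamma_iv_i\Big\|_{\rm KR}\le t\|\gamma\|_\infty .$$
Lifting with $\eta=1/5$ proves the first claim.

For the second claim, take any $t\ge2k$ and use instead
$$\chi_i=\tfrac t2\big(\mathbf 1_{\{y_i=t\}}-\mathbf 1_{\{y_i=1\}}\big),\qquad v_i=\chi_i\mathbb U .$$
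With $a=2/t$, the distribution functions again differ by at most $1/t$, so (6) still holds. Since $\mathbb E_{\mathbb U}|\chi_i|=1$, we have $\mathbb E_{\mathbb U}|Q|\le(1+a)^k-1-ka\le(2k/t)^2$. Also $\langle y_i,v_j\rangle=\frac{t-1}2\delta_{ij}$. Therefore
$$\frac{t-1}2\|\gamma\|_\infty\le\Big\|\sum_i\gamma_iv_i\Big\|_{\rm KR}\le\frac t2\Big(1+\frac{2k^2}t\Big)\|\gamma\|_\infty .$$
Take $t=\lceil12k^2/\eta\rceil$ and lift with parameter $\eta/4$. This gives distortion at most $1+\eta$ in dimension $O(k^6/\eta^4)$. $\square$
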